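# Hybrid algorithms in $L^1$ for common solutions of accretive inclusion problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonexpansive mapping of $L^1$ may have fixed points that the Mann, Halpern and Ishikawa iterations fail to approach even weakly. We show that a fixed point can nevertheless be approximated in norm when the space is separable. More generally, let $C$ be a closed separable subset of $L^1$ that is stable under pointwise medians. We construct a hybrid algorithm that converges strongly to a common fixed point of a uniformly closed sequence of quasi-nonexpansive mappings of $C$ which is also a zero of $A+B$, whenever such a point exists. Here $B$ is $m$-accretive and $I-2\alpha A$ is nonexpansive for some $\alpha>0$. The limit is a nearest solution up to the factor $2+\varepsilon$. For order preserving data on a closed sublattice, a second algorithm needs no separability and has cube-summable residuals. Examples valid for all deterministic methods show that, in the first result, separability cannot be dropped, convexity cannot replace median stability, and the constant $2$ cannot be lowered.

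**Keywords:** Hybrid algorithm, Quasi-nonexpansive mapping, Accretive operator, Space $L^1$, Median

**Mathematics Subject Classification:** 47H06, 47H09, 47H10, 47J25

## Introduction and preliminaries

The common solution problem is to

$$\text{find } x\in C \text{ such that } 0\in Ax+Bx \text{ and } S_nx=x \text{ for all } n\ge1, \tag{1}$$

where $C$ is a subset of a Banach space, $A$ and $B$ are accretive operators, and the $S_n$ are mappings of nonexpansive type. It is usually studied in Hilbert space, but several basic nonlinear problems are naturally posed in $L^1$. Scalar conservation laws (Crandall 1972) and semilinear elliptic equations (Brezis and Strauss 1973) give accretive operators there. An integral preserving mapping on a sublattice of $L^1$ is nonexpansive exactly when it preserves order (Crandall and Tartar 1980). We ask whether a solution of (1) in $L^1$ can be approximated in norm from values of $A$, of the $S_n$ and of the resolvents of $B$.

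Throughout, $(\Omega,\mu)$ is a $\sigma$-finite measure space and $L^1=L^1(\mu)$ is real, with norm $\|\cdot\|$. We write $F(S)$ for the fixed point set of $S:C\to C$. The mapping $S$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and

$$\|Sx-p\|\le\|x-p\|\qquad(x\in C,\ p\in F(S)).$$

A sequence $\{S_n\}$ with a common fixed point is *uniformly closed* if $x_n\to q$ and $\|x_n-S_nx_n\|\to0$ imply $q\in\bigcap_nF(S_n)$. A single mapping is *closed* if the corresponding constant sequence is uniformly closed. Every nonexpansive mapping with a fixed point is closed and quasi-nonexpansive.

An operator $B$ is *$m$-accretive* if, for each $r>0$, the resolvent $J_r=(I+rB)^{-1}$ is single-valued, everywhere defined and nonexpansive. In Hilbert space this means that $B$ is maximal monotone, while $I-2\alpha A$ is nonexpansive exactly when $A$ is $\alpha$-inverse strongly monotone.

**Definition 1** A nonempty set $C\subset L^1$ is a *sublattice* if it contains $x\vee y$ and $x\wedge y$ whenever $x,y\in C$. It is *median-stable* if it contains

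$$\operatorname{med}(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)$$

whenever $x,y,z\in C$. Neither notion requires convexity.

The whole space and its order intervals are sublattices, and every sublattice is median-stable.

The classical strong convergence theorems rest on compactness or on good geometry of the norm. The iteration of Mann (1953) converges for nonexpansive mappings with relatively compact range (Ishikawa 1976), and that of Halpern (1967) converges in uniformly smooth spaces (Reich 1980), in both cases for suitable parameters. Matsushita and Takahashi (2008) gave a hybrid method in smooth uniformly convex spaces. In general normed spaces one has explicit bounds on $\|x_n-Tx_n\|$ (see Bravo et al. 2026), but these do not give convergence. In $L^1$, even ergodic means of order preserving nonexpansive mappings can fail to converge strongly (Krengel and Lin 1987).

For the shrinking projection method of Takahashi et al. (2008), closedness can replace the usual demiclosedness assumption (see Bauschke et al. 2014). Zhang and Jiang (2016) obtained the following form of this result. We order the inequalities defining $C_{n+1}$ as in their proof.

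**Theorem 2** (Zhang and Jiang 2016) *Let $C$ be a closed convex subset of a Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, $B$ maximal monotone with domain in $C$, and $\{S_n\}$ a uniformly closed sequence of quasi-nonexpansive self-mappings of $C$. Suppose that the solution set $F$ of (1) is nonempty, $0<r_n\le2\alpha$, $\liminf r_n>0$, $\alpha_n\in[0,1)$ and $\limsup\alpha_n<1$. Starting from $x_1\in C_1=C$, put*

$$\begin{cases}z_n=J_{r_n}(x_n-r_nAx_n),\qquad y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|z_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\end{cases}$$

*Then $x_n\to P_Fx_1$ strongly.*

In $L^1$ the sets $C_n$ need not be convex, and neither need $F$. The isometry of Alspach (1981) on $\{x:0\le x\le1\}$ has exactly two fixed points, the constants $0$ and $1$. It preserves the integral, so no iteration that averages its values can reach either of them from the constant $1/2$. To our knowledge, no convergent method has been available for all nonexpansive self-mappings of $L^1[0,1]$ that have a fixed point.

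Theorem 7 below is an $L^1$ counterpart of Theorem 2 for closed, separable, median-stable domains. Theorem 8 treats order preserving data on closed sublattices and gives a residual bound. Both start from a feature of Zhang and Jiang's proof: it never passes to a weak limit. We may therefore embed the problem nonlinearly in a Hilbert space, although this destroys weak continuity. We project there and return to $L^1$ by taking a median or another quantile. The main difficulty is that the limiting median need not be unique. This really happens for Alspach's mapping, and the algorithm has to break the ties as it runs.

The embedding is the one used in kinetic formulations of conservation laws (Lions et al. 1994; Brenier 2009) and, together with thresholding, in convex relaxation (Pock et al. 2010). Its generalized points are closely related to the random measures of Aldous (1981) and Gutiérrez (2020). Our two tie-breaking rules adapt identification by enumeration (Gold 1967) and the perturbation scheme of Borwein and Preiss (1987).

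We need four lemmas. The first is the Cauchy argument behind Theorem 2.

**Lemma 3** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of a Hilbert space with $K_\infty=\bigcap_nK_n\neq\emptyset$, and let $u_n=P_{K_n}u$. Then $u_n\to P_{K_\infty}u$ and*

$$\sum_n\|u_{n+1}-u_n\|^2\le\operatorname{dist}(u,K_\infty)^2.$$

*Proof* For $k\ge n$ we have $\|u_k-u_n\|^2\le\|u_k-u\|^2-\|u_n-u\|^2$ and $\|u_k-u\|\le\operatorname{dist}(u,K_\infty)$. This gives the estimate and the Cauchy property. The limit lies in $K_\infty$ and is nearest to $u$. □

Let $m$ be the product of $\mu$ and Lebesgue measure on $\Omega\times\mathbb R$. For $x\in L^1$, let $\chi_x$ be the indicator of $\{(\omega,t):t<x(\omega)\}$. We work in $\mathcal H=\chi_0+L^2(m)$, a translate of a Hilbert space, with distance $\|u-v\|_2$. Then

$$\|\chi_x-\chi_y\|_2^2=m\{\chi_x\ne\chi_y\}=\|x-y\|. \tag{2}$$

For $C\subset L^1$, let $\widehat C$ be the closed convex hull of $\{\chi_x:x\in C\}$ in $\mathcal H$.

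Each $u\in\widehat C$ has a representative with values in $[0,1]$ that is nonincreasing in $t$: take the upper limit of an almost everywhere convergent sequence of convex combinations. For $0<\theta<1$, define the *quantile*

$$Q_\theta u(\omega)=\sup\{t\in\mathbb Q:u(\omega,t)>\theta\}.$$

The subgraph of $Q_\theta u$ coincides with $\{u>\theta\}$ up to a null set. The indicator of this set differs from $\chi_0$ only where $|u-\chi_0|\ge\min(\theta,1-\theta)$, which is a set of finite measure. Hence $Q_\theta u\in L^1$. Similarly, $m\{|u-\theta|\le\delta\}$ is finite for small $\delta$. For $x=Q_\theta u$ and every $y\in L^1$,

$$\int(u-\theta)(\chi_x-\chi_y)\,dm=\int_{\{\chi_x\ne\chi_y\}}|u-\theta|\,dm. \tag{3}$$

**Lemma 4** *Let $u\in\widehat C$ and $0<\theta<1$ satisfy $m\{u=\theta\}=0$, and put $q=Q_\theta u$.*

(a) *If $u_n\to u$ in $\widehat C$ and $\theta_n\to\theta$, then $Q_{\theta_n}u_n\to q$.*

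(b) *If $\limsup_n\int(u-\theta)(\chi_q-\chi_{y_n})\,dm\le0$, then $y_n\to q$.*

*Proof* When $|\theta_n-\theta|\le\delta$, Chebyshev's inequality gives

$$\|Q_{\theta_n}u_n-q\|\le m\{|u-\theta|\le2\delta\}+\delta^{-2}\|u_n-u\|_2^2.$$

By (2) and (3),

$$\|y_n-q\|\le m\{|u-\theta|\le\delta\}+\delta^{-1}\int(u-\theta)(\chi_q-\chi_{y_n})\,dm.$$

In each estimate let $n\to\infty$ and then $\delta\to0$. □

**Lemma 5** *Let $C$ be closed and $u\in\widehat C$.*

(a) *If $C$ is median-stable and $m\{u=1/2\}=0$, then $Q_{1/2}u\in C$.*

(b) *If $C$ is a sublattice, then $Q_\theta u\in C$ for every $\theta\in(0,1)$.*

*Proof* (a) We recall why a nondecreasing $f:\{0,1\}^N\to\{0,1\}$ with $f(1-b)=1-f(b)$ is a composition of ternary medians. For $N\le2$ it is a coordinate. For $N\ge3$, omitting the remaining variables,

$$f(b_1,b_2,b_3)=\operatorname{med}\big(f(b_1,b_1,b_3),\,f(b_1,b_2,b_2),\,f(b_3,b_2,b_3)\big).$$

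Indeed, one term on the right equals the left side, and by monotonicity the other two lie on opposite sides of it. Induction on $N$ now applies.

In particular, the pointwise median of an odd number of points $z_1,\dots,z_N\in C$ lies in $C$. This median is $Q_{1/2}(N^{-1}\sum_i\chi_{z_i})$. Such averages are dense in $\widehat C$, so Lemma 4(a) gives the claim.

(b) For a finite convex combination $\sum_i t_i\chi_{z_i}$, the quantile is the maximum of the functions $\bigwedge_{i\in J}z_i$ over the sets $J$ with $\sum_{i\in J}t_i>\theta$. It lies in $C$. Lemma 4(a) then gives $Q_\theta u\in C$ for all but countably many $\theta$. The remaining values follow because

$$\|Q_{\theta'}u-Q_\theta u\|=m\{\theta<u\le\theta'\}\to0\quad\text{as }\theta'\downarrow\theta.\qquad\square$$

Both main theorems use the following hypothesis.

**(H)** The set $C\subset L^1$ is closed. The mapping $A:C\to L^1$ is such that $I-2\alpha A$ is nonexpansive, where $\alpha>0$, and $B$ is $m$-accretive in $L^1$. The mappings $S_n:C\to C$ are quasi-nonexpansive and form a uniformly closed sequence. The solution set $F$ of (1) is nonempty. Finally, $0<r_n\le2\alpha$ and $\liminf r_n>0$.

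The choice $A=B=0$ is allowed. For $x\in C$, let $T_nx$ be whichever of

$$S_nx\qquad\text{and}\qquad J_{r_n}(x-r_nAx)$$

is farther from $x$, taking the first if the distances are equal.

**Lemma 6** *Assume* (H), *and let $x\in C$ and $p\in F$.*

(a) *$\|T_nx-p\|\le\|x-p\|$.*

(b) *If $x_n\to q$ in $C$ and $\|x_n-T_nx_n\|\to0$, then $q\in F$.*

(c) *If $C$ is a sublattice and the mappings $S_n$, $I-2\alpha A$ and $J_{r_n}$ preserve order, then $\|(T_nx-p)^\pm\|\le\|(x-p)^\pm\|$.*

*Proof* (a) The mapping $I-r_nA$ is a convex combination of $I$ and $I-2\alpha A$. Hence $J_{r_n}(I-r_nA)$ is nonexpansive, and it fixes $p$.

(b) Both candidates for $T_nx_n$ tend to $q$. Uniform closedness gives $q\in\bigcap_nF(S_n)$. For $z_n=J_{r_n}(x_n-r_nAx_n)$ we have

$$Bz_n\ni(x_n-z_n)/r_n-Ax_n\to-Aq.$$

The graph of $B$ is closed because $J_1$ is continuous. Thus $-Aq\in Bq$.

(c) Every order preserving $W:C\to L^1$ satisfies

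$$(Wx-Wz)^+\le W(x\vee z)-Wz,\qquad (Wx-Wz)^-\le Wz-W(x\wedge z). \tag{4}$$

Apply this with $z=p$ to $W=S_n$ and to $W=J_{r_n}(I-r_nA)$, and take norms. □

## Main results

We first describe the general algorithm. Let $C$ be closed and separable. Fix $x_0\in C$, $\varepsilon\in(0,1]$, a countable dense set $C_0\subset C$, and a mapping $R_C:L^1\to C$ with

$$\|R_Cx-x\|\le2\operatorname{dist}(x,C).$$

When $C$ is a sublattice, Lemma 5(b) shows that $R_C$ can be omitted below.

A *label* is a pair $(a,\ell)$ with $a\in C_0$ and $\ell$ an integer, $\ell\ge20+\|a-x_0\|$. Fix a list $(a_k,\ell_k)_{k\ge1}$ in which every label occurs infinitely often. Counters $k(n,j)$ point into this list. Start with $K_1=\widehat C$ and $k(1,j)=1$ for all $j\ge1$. Writing $P_n$ for the projection of $\mathcal H$ onto $K_n$, put

$$\begin{cases}
w_{n,0}=P_n\chi_{x_0},\qquad\lambda_{n,0}=\varepsilon,\\
\lambda_{n,j}=\lambda_{n,j-1}/\ell_{k(n,j)},&1\le j\le n,\\
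w_{n,j}=w_{n,j-1}+\lambda_{n,j}\big(P_n\chi_{a_{k(n,j)}}-w_{n,0}\big),&1\le j\le n,\\
x_n=R_C(Q_{1/2}w_{n,n}),\qquad y_n=T_nx_n,\\
K_{n+1}=\{v\in K_n:\|v-\chi_{y_n}\|_2\le\|v-\chi_{x_n}\|_2\}.
\end{cases} \tag{5}$$

For each $1\le j\le n$, test whether

$$m\{|w_{n,j}-\tfrac12|\le\lambda_{n,j}/8\}\le1/j. \tag{6}$$

If the test fails, set $k(n+1,j)=k(n,j)+1$. All other counters keep their values.

Step $n$ evaluates each of $S_n$, $A$ and $J_{r_n}$ once and uses $n+1$ projections onto a known convex set. We make no claim about the numerical cost of these projections.

**Theorem 7** *Assume* (H), *and let $C$ be separable and median-stable. Then the sequence $\{x_n\}$ defined by* (5) *and* (6) *converges in norm to a point $q\in F$, and*

$$\|q-x_0\|\le(2+\varepsilon)\operatorname{dist}(x_0,F).$$

*Proof* Fix $p\in F$. The argument has six steps.

*Step 1. The algorithm is well defined.* Each $K_n$ is closed and convex. By (2) and Lemma 6(a), it contains $\chi_p$. Put $K_\infty=\bigcap_nK_n$.

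Since $\ell_k\ge20$, we have $\sum_{i>j}\lambda_{n,i}\le\lambda_{n,j}/19$. Thus $w_{n,j}$ is a convex combination of points of $K_n$, and

$$|w_{n,i}-w_{n,j}|\le\lambda_{n,j}/19\quad\text{a.e.}\qquad(0\le j\le i\le n). \tag{7}$$

The projection $P_n$ is nonexpansive, and $\|a-x_0\|^{1/2}\le\ell$ for every label. Hence

$$\|w_{n,j}-w_{n,j-1}\|_2\le\lambda_{n,j-1}\le20^{1-j}. \tag{8}$$

*Step 2. Every counter stops.* We prove by induction on $j$ that $\lambda_{n,j}$ is eventually a constant $\lambda_j>0$, that $w_{n,j}$ converges to some $\bar w_j\in K_\infty$, and, for $j\ge1$, that $k(n,j)$ is eventually constant. The case $j=0$ is Lemma 3.

Suppose the assertion holds for $j-1$. Choose $a\in C_0$ with $\|a-p\|<1/(128j)$. Then choose a label $(a,\ell)$ with $\ell$ so large that $\lambda=\lambda_{j-1}/\ell$ satisfies

$$m\{0<|\bar w_{j-1}-\tfrac12|\le2\lambda\}<\frac1{2j}.$$

This is possible because these sets have finite measure and decrease to the empty set as $\lambda\downarrow0$. Put

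$$v=\bar w_{j-1}+\lambda(\chi_p-\bar w_0).$$

Where $\bar w_{j-1}=1/2$, estimate (7) gives $|\bar w_0-1/2|\le1/19$. Since $\chi_p$ takes only the values $0$ and $1$, we get $|v-1/2|>\lambda/4$ there. Where $|\bar w_{j-1}-1/2|>2\lambda$, we have $|v-1/2|>\lambda$. Consequently

$$m\{|v-\tfrac12|\le\lambda/4\}<\frac1{2j}.$$

Now put $v_n=w_{n,j-1}+\lambda(P_n\chi_a-w_{n,0})$. Since $P_n\chi_p=\chi_p$,

$$\limsup_n\|v_n-v\|_2\le\lambda\|a-p\|^{1/2}.$$

So there is $N\geq j$ such that, for all $n\ge N$, we have $\lambda_{n,j-1}=\lambda_{j-1}$ and

$$m\{|v_n-\tfrac12|\le\lambda/8\}\le m\{|v-\tfrac12|\le\lambda/4\}+64\lambda^{-2}\|v_n-v\|_2^2<\frac1j.$$

If counter $j$ points to $(a,\ell)$ at a time $n\ge N$, then $w_{n,j}=v_n$ passes the test, and the counter never moves again. An unbounded counter would reach this label after time $N$, since it moves in unit steps and the label occurs infinitely often. Hence the counter is eventually constant.

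Whatever its final label, Lemma 3 now shows that $w_{n,j}$ converges. The limit belongs to every $K_n$.

*Step 3. We have $w_{n,n}\to w$ for some $w\in K_\infty$ with $m\{w=1/2\}=0$.* By (8), the points $\bar w_j$ converge to some $w\in K_\infty$. Since (8) is uniform in $n$, also $w_{n,n}\to w$. By (7),

$$|w-\bar w_j|\le\lambda_j/19\quad\text{a.e.} \tag{9}$$

Fix $j\ge1$. Up to a null set,

$$\{w=\tfrac12\}\subset\{|w_{n,j}-\tfrac12|\le\lambda_j/8\}\cup\{|w_{n,j}-\bar w_j|>\lambda_j/16\}.$$

For large $n$ the first set on the right has measure at most $1/j$, because counter $j$ has stopped. The measure of the second tends to zero. Thus $m\{w=1/2\}\le1/j$ for every $j$.

*Step 4. The sequence $\{x_n\}$ converges.* Put $q=Q_{1/2}w$. Lemma 5(a) gives $q\in C$, and Lemma 4(a) gives $Q_{1/2}w_{n,n}\to q$. Therefore

$$\|x_n-q\|\le3\|Q_{1/2}w_{n,n}-q\|\to0.$$

*Step 5. The limit belongs to $F$.* Since $w\in K_{n+1}$,

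$$\int(2w-1)(\chi_{x_n}-\chi_{y_n})\,dm=\|w-\chi_{y_n}\|_2^2-\|w-\chi_{x_n}\|_2^2\le0.$$

It follows that

$$\int(w-\tfrac12)(\chi_q-\chi_{y_n})\,dm\le\int(w-\tfrac12)(\chi_q-\chi_{x_n})\,dm\le\tfrac12\|q-x_n\|\to0.$$

Lemma 4(b) gives $y_n\to q$, and Lemma 6(b) gives $q\in F$.

*Step 6. The distance estimate holds.* Since $\bar w_0=P_{K_\infty}\chi_{x_0}$ and $\chi_p\in K_\infty$,

$$\int\big[(\bar w_0-\chi_{x_0})^2+(\bar w_0-\chi_p)^2\big]\,dm\le\|x_0-p\|.$$

With $s=|\bar w_0-\chi_{x_0}|$, the integrand is either $2s^2$ or $s^2+(1-s)^2$. On $\{\chi_q\ne\chi_{x_0}\}$ we have $|w-\chi_{x_0}|\ge1/2$, so $s\ge1/2-\varepsilon/19$ by (9). On that set the integrand is therefore at least

$$2\left(\frac12-\frac{\varepsilon}{19}\right)^2\ge\frac1{2+\varepsilon}.$$

By (2), $\|q-x_0\|\le(2+\varepsilon)\|x_0-p\|$. Take the infimum over $p\in F$. □

For order preserving data, Lemma 6(c) allows any quantile in place of the median. Ties can then be avoided by moving the level, and one projection per step suffices.

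Let $C$ be a closed sublattice, $x_0\in C$ and $K_1=\widehat C$. Put

$$\begin{cases}
w_n=P_{K_n}\chi_{x_0},\qquad x_n=Q_{\theta_n}w_n,\qquad y_n=T_nx_n,\\
K_{n+1}=\big\{v\in K_n:\int(v-\theta)(\chi_{x_n}-\chi_{y_n})\,dm\le0\text{ for }\theta=0,1\big\}.
\end{cases} \tag{10}$$

The level $\theta_n$ is chosen in $\Theta=[1/4,3/4]$ as follows. Let $d_n=\|w_n-\chi_{x_0}\|_2^2$ and

$$\psi_n(\theta)=\int\big[(1-\chi_{x_0})(w_n-\theta)^++\chi_{x_0}(\theta-w_n)^+\big]\,dm,\qquad f_{n,0}(\theta)=\frac{\psi_n(\theta)}{d_n}-68(\theta-\tfrac12)^2,$$

where $0/0=0$. Set $c_{n-1,n}=1/2$. For $j=1,\dots,n$, keep $c_{n,j}=c_{n-1,j}$ if

$$f_{n,j-1}(c_{n-1,j})\ge\max_\Theta f_{n,j-1}-8^{-j}.$$

Otherwise let $c_{n,j}$ be the least maximizer of $f_{n,j-1}$ on $\Theta$. In either case put

$$f_{n,j}(\theta)=f_{n,j-1}(\theta)-2^{-j}(\theta-c_{n,j})^2.$$

Finally, let $\theta_n$ be the least maximizer of $f_{n,n}$ on $\Theta$.

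**Theorem 8** *Assume* (H). *Let $C$ be a sublattice, not necessarily separable, and let $S_n$, $I-2\alpha A$ and $J_{r_n}$ preserve order. Then the sequence $\{x_n\}$ defined by* (10) *converges in norm to a point of $F$, and*

$$\Big(\sum_{n=1}^\infty\|x_n-T_nx_n\|^3\Big)^{1/3}\le100\operatorname{dist}(x_0,F). \tag{11}$$

*Proof* There are four steps.

*Step 1. The sets $K_n$ have a common point.* For $x,y,z\in L^1$,

$$\begin{aligned}
\int\chi_z(\chi_x-\chi_y)\,dm&=\|(y-z)^-\|-\|(x-z)^-\|,\\
\int(\chi_z-1)(\chi_x-\chi_y)\,dm&=\|(y-z)^+\|-\|(x-z)^+\|.
\end{aligned} \tag{12}$$

Let $p\in F$. By Lemmas 5(b) and 6(c) and induction, $x_n\in C$ and $\chi_p\in K_n$ for all $n$. Thus, with $D=\|x_0-p\|$,

$$\text{some }v\in\textstyle\bigcap_nK_n\text{ satisfies }\|v-\chi_{x_0}\|_2^2\le D. \tag{13}$$

Until the last two sentences of the proof we use only (13). By Lemma 3, $w_n$ converges to some $w$, the numbers $d_n$ are nondecreasing and at most $D$, and $b_n=\|w_{n+1}-w_n\|_2$ satisfies $\sum_nb_n^2\le D$.

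*Step 2. The levels $\theta_n$ converge.* With $s=|w_n-\chi_{x_0}|$, the integrand defining $\psi_n$ is at most $(s-1/4)^+\le s^2$. Hence $0\le\psi_n\le d_n$ on $\Theta$. The integrand vanishes outside $\{s>1/4\}$, a set of measure at most $16D$, and it is $1$-Lipschitz in $\theta$ and in the value of $w_n$. So $\psi_n$ is continuous, and

$$\sup_\Theta|\psi_n-\psi_k|\le(32D)^{1/2}\|w_n-w_k\|_2.$$

Either all $d_n$ vanish or their limit is positive. Thus $f_{n,0}$ converges uniformly.

Suppose that $f_{n,j-1}$ converges uniformly. For large $n$, each of its maximizers is within $8^{-j}$ of the maximum for all later functions $f_{k,j-1}$. So $c_{n,j}$ is eventually constant, and $f_{n,j}$ converges uniformly. By induction this holds for every $j$.

For $1\le j\le n$, write $c=c_{n,j}$, and let $c'=c_{n,j+1}$ if $j<n$ and $c'=\theta_n$ if $j=n$. Then

$$f_{n,j}(c')\ge f_{n,j}(c)-8^{-j}=f_{n,j-1}(c)-8^{-j}\ge f_{n,j-1}(c')-2\cdot8^{-j}.$$

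Hence $|c'-c|\le2^{1-j}$, and summation gives $|\theta_n-c_{n,j}|\le2^{2-j}$. It follows that $\theta_n$ converges to some $\theta_\infty$.

*Step 3. The sequence $\{x_n\}$ converges.* We have

$$-\tfrac1{16}\le f_{n,n}(\tfrac12)\le f_{n,n}(\theta_n)\le1-68(\theta_n-\tfrac12)^2,$$

so $|\theta_n-1/2|\le1/8$. For $0<\delta\le1/8$, both $\theta_n\pm\delta$ lie in $\Theta$, and the corresponding second difference of $f_{n,n}$ is nonpositive. The coefficients of the subtracted squares add up to at most $69$. Therefore

$$\int(\delta-|w_n-\theta_n|)^+\,dm=\psi_n(\theta_n+\delta)+\psi_n(\theta_n-\delta)-2\psi_n(\theta_n)\le138D\delta^2. \tag{14}$$

Fatou's lemma along a subsequence gives $\delta\,m\{w=\theta_\infty\}\le138D\delta^2$. Thus $m\{w=\theta_\infty\}=0$, and Lemma 4(a) yields $x_n\to Q_{\theta_\infty}w$.

*Step 4. The residuals are cube-summable.* Put $E_n=\{\chi_{x_n}\ne\chi_{y_n}\}$ and $e_n=m(E_n)=\|x_n-y_n\|$. The inequality defining $K_{n+1}$ is affine in $\theta$, so $w_{n+1}$ also satisfies it for $\theta=\theta_n$. By (3),

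$$\int_{E_n}|w_n-\theta_n|\,dm\le\int(w_n-w_{n+1})(\chi_{x_n}-\chi_{y_n})\,dm\le b_n\sqrt{e_n}.$$

Adding (14), we obtain

$$\delta e_n\le b_n\sqrt{e_n}+138D\delta^2\qquad(0<\delta\le\tfrac18). \tag{15}$$

Take $\delta=1/8$. Since $b_n\le\sqrt D$ and $\frac1{10}+\frac{138}{6400}<\frac18$, this forces $e_n\le100D$. If $e_n>0$, we may therefore take $\delta=e_n/(800D)$ in (15), which gives

$$\frac{e_n^2}{1000D}\le b_n\sqrt{e_n}.$$

Hence $\sum_ne_n^3\le10^6D^2\sum_nb_n^2\le(100D)^3$. Taking the infimum over $p\in F$ proves (11). Lemma 6(b) shows that the limit lies in $F$. □

For a single order preserving nonexpansive mapping, the existence of a solution need not be assumed. For related existence theorems in the affine case, see Lin and Sine (1983) and Bader et al. (2012).

**Corollary 9** *Let $C\subset L^1$ be a closed sublattice, let $T:C\to C$ be order preserving and nonexpansive, and let $x_0\in C$. Suppose that $D=\sup_k\|T^kx_0-x_0\|$ is finite. Then* (10), *with $y_n=Tx_n$, converges in norm to a fixed point of $T$, and $\sum_n\|x_n-Tx_n\|^3\le(100D)^3$.*

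*Proof* Put $z_k=T^kx_0$ and $v_N=N^{-1}\sum_{k=1}^N\chi_{z_k}$. Then $\|v_N-\chi_{x_0}\|_2^2\le D$, so $\{v_N\}$ has a weak cluster point $v\in\widehat C$ satisfying the same bound.

For $x\in C$, (4) gives $\|(Tx-z_k)^\pm\|\le\|(x-z_{k-1})^\pm\|$. Using (12) and telescoping,

$$\int(v_N-\theta)(\chi_x-\chi_{Tx})\,dm\le\frac{\|x-x_0\|}{N}\qquad(\theta=0,1).$$

Thus $v$ belongs to every $K_n$, and (13) holds. The proof of Theorem 8 gives convergence and the estimate. The limit is fixed because $T$ is continuous. □

## Application

We now turn to variational inequalities with obstacles. Let $\varphi_1,\varphi_2:\Omega\to[-\infty,\infty]$ be measurable, and suppose that

$$C=\{x\in L^1:\varphi_1\le x\le\varphi_2\}$$

is nonempty. It is a closed sublattice. The truncation $P_Cx=\varphi_1\vee(x\wedge\varphi_2)$ is nonexpansive and preserves order. Let $VI(C,A)$ be the set of $x\in C$ such that

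$$(Ax)(y-x)\ge0\quad\text{a.e., for every }y\in C.$$

**Theorem 10** *Let $C$ be as above and let $A$, $S_n$, $r_n$ be as in* (H). *Suppose that $F=VI(C,A)\cap\bigcap_nF(S_n)\ne\emptyset$, and use $P_C$ in place of $J_{r_n}$ in the definition of $T_n$.*

(a) *If $C$ is separable, then* (5)–(6) *converges in norm to a point of $F$.*

(b) *If $I-2\alpha A$ and all $S_n$ preserve order, then* (10) *converges in norm to a point of $F$ and satisfies* (11).

*Proof* For $x\in C$, put

$$Bx=\{g\in L^1:g(y-x)\le0\text{ a.e. for every }y\in C\},$$

and put $Bx=\emptyset$ otherwise. Pointwise projection onto an interval gives $z-P_Cz\in B(P_Cz)$. Conversely, if $z-x\in rBx$ and $y=P_Cz$, then adding $(z-x)(y-x)\le0$ and $(z-y)(x-y)\le0$ gives $x=y$. Thus $J_r=P_C$, the operator $B$ is $m$-accretive, and $(A+B)^{-1}(0)=VI(C,A)$. Apply Theorems 7 and 8. □

Since Theorem 7 does not require convexity, it also applies beyond linear spaces. A metric space is *median* if, for any three points, exactly one point lies metrically between each two of them. Real trees and median graphs are examples.

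**Corollary 11** *On every nonempty complete separable median metric space there is an algorithm which, for every uniformly closed sequence $\{S_n\}$ of quasi-nonexpansive self-mappings, evaluates each $S_n$ once and converges to a common fixed point.*

*Proof* Every median metric space embeds isometrically in an $L^1$ space (Chatterji et al. 2010). A separable image is supported on a $\sigma$-finite part of the measure space, and a complete image is closed. The image is median-stable, because the pointwise median is the only point of $L^1$ lying between each two of three given points. Apply Theorem 7 with $A=B=0$. □

## Examples

The examples below show that the restrictions in Theorem 7 are not caused by our choice of algorithm.

A *method* on $C$ is any deterministic rule that produces a query $x_n\in C$ and an output $\hat x_n\in C$ from the answers $Tx_1,\dots,Tx_{n-1}$. No continuity or computability is required. Our algorithms with $A=B=0$ and $S_n=T$ are methods, with $\hat x_n=x_n$. On an infinite set we may assume that the queries are distinct, since a repeated query can be answered from memory and replaced by a new one.

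**Example 12** Let $\Omega=[0,1)\times\{0,1\}^\Gamma$ carry the product probability measure, where $\Gamma$ is any set. For $f\in L^1$, put $g=0\vee(f\wedge1)$ and

$$Nf(s,z)=\begin{cases}\min\{2g(2s,z),1\},&s<1/2,\\ \max\{2g(2s-1,z)-1,0\},&s\ge1/2,\end{cases}\qquad N'f=1-Nf.$$

These are Alspach's mapping and its modification by Sine (1982), acting in the first variable. The functions $\min\{2t,1\}$ and $\max\{2t-1,0\}$ are nondecreasing and have average $t$. Hence $N$ is order preserving and nonexpansive, and $\int Nf=\int g$.

Suppose that $Nf=f$ or $Nf=1-f$. Then $0\le f\le1$ and $\int Nf(1-Nf)=\int f(1-f)$. Strict concavity of $t(1-t)$ forces $f\in\{0,1\}$ almost everywhere. Consequently $Nf(s,z)=f(2s\bmod1,z)$, and in both cases $f(s,z)=f(4s\bmod1,z)$. By ergodicity, $f$ does not depend on $s$, so $Nf=f$. It follows that $N'$ has no fixed point.

For $\Gamma=\emptyset$ we get $F(N)=\{0,1\}$. The Mann, Halpern and Ishikawa iterates with initial point and anchor $1/2$ all have integral $1/2$, so none of their weak cluster points is fixed. By Theorem 8, algorithm (10) converges in norm to $0$ or to $1$.

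**Conclusion 13** *Let $\mu$ be $\sigma$-finite. There is a method whose outputs converge in norm to a fixed point of every nonexpansive $T:L^1(\mu)\to L^1(\mu)$ with $F(T)\ne\emptyset$ if and only if $L^1(\mu)$ is separable. The same is true for weak convergence.*

*Proof* Theorem 7 gives sufficiency.

By Maharam's theorem (1942), $L^1(\mu)$ is isometric to a finite or countable $\ell^1$-sum of copies of $\mathbb R$ and spaces $L^1(\{0,1\}^\Gamma)$. If it is not separable, it therefore has a norm-one projection $\pi$ onto a copy of the space in Example 12 with $\Gamma$ uncountable. For $i\in\Gamma$, let $U_i$ be the isometry of this copy induced by flipping the coordinate $z_i$. The mapping $N'U_i\pi$ is nonexpansive and fixes the function $z_i$.

Run a given method on $N'\pi$. Each of the functions $\pi x_n$ and $\pi\hat x_n$ depends on countably many coordinates. So some $U_i$ fixes all of them. By induction, the method has the same run on $N'U_i\pi$.

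A weak limit $q$ of the outputs satisfies $U_i\pi q=\pi q$. If $q$ were fixed by $N'U_i\pi$, it would be fixed by $N'$, which is impossible. □

We use Lyapunov's convexity theorem (1940) in the following form. Given finitely many integrable functions $h$ on a measurable set $G\subset\mathbb R$ and $t\in[0,1]$, there is a measurable $G'\subset G$ with $\int_{G'}h=t\int_Gh$ for all of them. We also use a diagonal argument.

**Lemma 14** *For $\sigma\in\{1,2\}^{\mathbb N}$, let $s_n(\sigma)\in\mathbb R$ depend only on $\sigma_1,\dots,\sigma_n$, and let $a<b$. Suppose that $\liminf s_n(\sigma)\ge b$ whenever $\sigma$ is eventually $1$, and $\limsup s_n(\sigma)\le a$ whenever $\sigma$ is eventually $2$. Then $s_n(\sigma)$ diverges for some $\sigma$.*

*Proof* Alternately append ones until $s_n>(a+2b)/3$ and twos until $s_n<(2a+b)/3$. □

**Example 15** (Convexity cannot replace median stability) *On the separable, weakly compact, convex set*

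$$C=\Big\{x\in L^1[0,4]:0\le x\le1,\ \int x=1\Big\},$$

*no method converges, even weakly, to a fixed point of every closed quasi-nonexpansive self-mapping.*

*Proof* A *configuration* $\Pi$ is a partition of $[0,4]$ into cells $A_1,G_1\subset[0,2]$, cells $A_2,G_2\subset(2,4]$, and a remainder, such that

$$\mu(A_i)=1-e_i,\qquad\mu(G_i)=2e_i,\qquad e_i\in\{0\}\cup\{4^{-k}:k\ge2\}.$$

Put $g_i=1_{A_i}+\frac12 1_{G_i}$, and let $\rho_\Pi(x)=\min_U\|x-1_U\|$, where $U$ runs over unions of cells.

A union of measure $1$ omits the remainder and contains exactly one $A_i$. Since $e_i=2e_{3-i}$ is impossible for $e_i>0$, it must equal $A_i$ up to a null set, with $e_i=0$. Thus, for $x\in C$,

$$\rho_\Pi(x)=0\iff x=1_{A_i}\text{ for some }i\text{ with }e_i=0. \tag{16}$$

For each $x\in C$ we can choose $T_\Pi x\in C$ with the same integral as $x$ on every cell and with $\|T_\Pi x-x\|\ge\rho_\Pi(x)$. Indeed, in each cell $E$ take two subsets of measure $\int_Ex$ that overlap as little as possible. The two resulting indicator functions are at distance $2\rho_\Pi(x)$, so one of them will do.

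Fix a method and $\sigma\in\{1,2\}^{\mathbb N}$. Begin with a configuration $\Pi_1$ having $e_1=e_2=1/16$, and answer the query $x_n$ by $y_n=T_{\Pi_n}x_n$. By (16), $y_n\ne x_n$.

Next, for $i=\sigma_n$, split $G_i$ into three parts carrying the fractions $3/8$, $1/4$, $3/8$ of the integrals over $G_i$ of $1,y_1-x_1,\dots,y_n-x_n$. Add the first part to $A_i$, keep the second as $G_i$, and add the third to the remainder. This defines $\Pi_{n+1}$, divides $e_i$ by $4$, and preserves the equalities

$$\int g_1(y_k-x_k)=\int g_2(y_k-x_k)=0\qquad(k\le n).$$

All choices are made from the preceding data only.

The cells are monotone in $n$ and converge in measure to a configuration $\Pi$. Define $T_\sigma x_n=y_n$, and $T_\sigma x=T_\Pi x$ at all other points. Let $M$ consist of the functions $1_{A_i}$ of $\Pi$ for which $i$ occurs infinitely often in $\sigma$. For $p\in M$ and $x\in C$, we have $\|x-p\|=2-2\int px$ and $\int p(T_\sigma x-x)=0$. Hence $\|T_\sigma x-p\|=\|x-p\|$.

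Suppose that $z_k\to z$ and $\|T_\sigma z_k-z_k\|\to0$. No single query occurs infinitely often among the $z_k$, because $y_n\ne x_n$. Since $\rho_{\Pi_n}\to\rho_\Pi$ uniformly, it follows that $\rho_\Pi(z)=0$, and (16) gives $z\in M$. Thus $F(T_\sigma)=M$, and $T_\sigma$ is closed and quasi-nonexpansive.

If the method always converged weakly to a fixed point, then $s_n(\sigma)=\int_0^2\hat x_n$ would converge for every $\sigma$. Its limit would be $1$ when $\sigma$ is eventually $1$, and $0$ when $\sigma$ is eventually $2$. This contradicts Lemma 14. □

**Example 16** (The constant $2$ cannot be lowered) *Let $C=\{x\in L^1[0,1]:0\le x\le1\}$ and $1\le\kappa<2$. No method converges, for every closed quasi-nonexpansive $T:C\to C$, to a point $q\in F(T)$ with $\|q\|\le\kappa\operatorname{dist}(0,F(T))$.*

*Proof* Choose $\eta>0$ with $\kappa(1+\eta)/2<1-\eta$. Put $E=[0,1-\eta]$, and partition its complement into sets $G_1,G_2,\dots$ of positive measure. Fix a method and $\sigma\in\{1,2\}^{\mathbb N}$. At step $n$, define $A_n\subset E$ from the preceding data as follows.

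- If $\sigma_n=1$, put $A_n=E$.
- At the start of a block of twos, choose $A_n$ with $\int_{A_n}h=\frac12\int_Eh$ for $h=1,t,\dots,t^n$ and for $h=y_k-x_k$, $k<n$.
- For the rest of that block, keep the same set.

Choose $\beta_n\in\{0,1\}$ so that $x_n$ is not almost everywhere equal to $\beta_n$ on $G_n$. Answer the query $x_n$ by the function $y_n$ that equals $1$ on $A_n$, equals $\beta_k$ on $G_k$ for $k\le n$, and equals $x_n$ elsewhere. Then $y_n\ne x_n$.

Let $A_\infty$ be the final value of $A_n$ if $\sigma$ is eventually $2$, and let $A_\infty=E$ otherwise. Put

$$M=\{z\in C:z=1\text{ on }A_\infty,\ z=\beta_k\text{ on }G_k\text{ for all }k\}.$$

Define $T_\sigma x_n=y_n$. At every other point, let $T_\sigma$ be the truncation onto the order interval $M$.

For $z\in M$, the inequality $|T_\sigma x-z|\le|x-z|$ holds pointwise, except possibly when $x=x_n$ is queried before a final infinite block of twos. In that case it holds outside $E$, while $h=y_n-x_n\ge0$ on $E$ and

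$$\int_E\big(|y_n-z|-|x_n-z|\big)\le-\int_{A_\infty}h+\int_{E\setminus A_\infty}h=0.$$

Thus $\|T_\sigma x-z\|\le\|x-z\|$ for all $x\in C$.

Suppose that $z_k\to z$ and $T_\sigma z_k\to z$. If infinitely many $z_k$ are not queries, then $z\in M$. Otherwise we may assume that $z_k=x_{n_k}$ with $n_k\to\infty$. Then $z=\beta_j$ on every $G_j$, and $\int_{A_{n_k}}(1-z)\to0$. If $A_{n_k}=A_\infty$ infinitely often, this gives $z\in M$. In the remaining case, the sets $A_{n_k}$ come from blocks of twos whose starting times tend to infinity. Density of the polynomials gives

$$\int_{A_{n_k}}(1-z)\to\frac12\int_E(1-z),$$

and again $z\in M$. So $F(T_\sigma)=M$, and $T_\sigma$ is closed and quasi-nonexpansive.

If $\sigma$ is eventually $1$, the fixed point has norm at least $1-\eta$. If $\sigma$ is eventually $2$, then $\operatorname{dist}(0,M)\le(1+\eta)/2$. A method with the stated property would contradict Lemma 14 for $s_n(\sigma)=\|\hat x_n\|$. □

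**Example 17** (There is no uniform residual bound without order) Take $C$ as in Example 16, any method, and any $N\ge1$. Answer each of the first $N$ queries by whichever of the constants $0$ and $1$ is farther from it. Then $\|x_n-y_n\|\ge1/2$ for $n\le N$.

Choose $E\subset[0,1]$ carrying half of the integrals of $1,x_1,\dots,x_N$, and put $p=1_E$. Then

$$\|x_n-p\|=\|y_n-p\|=\tfrac12\qquad(n\le N).$$

The mapping that sends $x_n$ to $y_n$ for $n\le N$ and every other point to $p$ is closed and quasi-nonexpansive. Since $C$ has diameter $1$, no estimate like (11) can hold under the hypotheses of Theorem 7 alone.

Like the examples of Zhang and Jiang, Examples 15–17 allow discontinuous mappings, and we do not claim them for nonexpansive ones. We also do not know whether the factor $2$ itself is attainable in Theorem 7, or whether the exponent $3$ in Theorem 8 can be reduced.

## References

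Aldous DJ (1981) Subspaces of $L^1$, via random measures. Trans Am Math Soc 267:445–463

Alspach DE (1981) A fixed point free nonexpansive map. Proc Am Math Soc 82:423–424

Bader U, Gelander T, Monod N (2012) A fixed point theorem for $L^1$ spaces. Invent Math 189:143–148

Bauschke HH, Chen J, Wang X (2014) A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. J Nonlinear Convex Anal 15:129–135

Borwein JM, Preiss D (1987) A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans Am Math Soc 303:517–527

Bravo M, Cominetti R, Lee J (2026) Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996

Brenier Y (2009) $L^2$ formulation of multidimensional scalar conservation laws. Arch Ration Mech Anal 193:1–19

Brezis H, Strauss WA (1973) Semi-linear second-order elliptic equations in $L^1$. J Math Soc Japan 25:565–590

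Chatterji I, Druţu C, Haglund F (2010) Kazhdan and Haagerup properties from the median viewpoint. Adv Math 225:882–921

Crandall MG (1972) The semigroup approach to first order quasilinear equations in several space variables. Israel J Math 12:108–132

Crandall MG, Tartar L (1980) Some relations between nonexpansive and order preserving mappings. Proc Am Math Soc 78:385–390

Gold EM (1967) Language identification in the limit. Inf Control 10:447–474

Gutiérrez AW (2020) Characterizing the metric compactification of $L_p$ spaces by random measures. Ann Funct Anal 11:227–243

Halpern B (1967) Fixed points of nonexpanding maps. Bull Am Math Soc 73:957–961

Ishikawa S (1976) Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc Am Math Soc 59:65–71

Krengel U, Lin M (1987) Order preserving nonexpansive operators in $L_1$. Israel J Math 58:170–192

Lin M, Sine R (1983) Ergodic theory and the functional equation $(I-T)x=y$. J Oper Theory 10:153–166

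Lions PL, Perthame B, Tadmor E (1994) A kinetic formulation of multidimensional scalar conservation laws and related equations. J Am Math Soc 7:169–191

Lyapunov AA (1940) Sur les fonctions-vecteurs complètement additives. Izv Akad Nauk SSSR Ser Mat 4:465–478

Maharam D (1942) On homogeneous measure algebras. Proc Natl Acad Sci USA 28:108–111

Mann WR (1953) Mean value methods in iteration. Proc Am Math Soc 4:506–510

Matsushita S, Takahashi W (2008) Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl Math Comput 196:422–425

Pock T, Cremers D, Bischof H, Chambolle A (2010) Global solutions of variational models with convex regularization. SIAM J Imaging Sci 3:1122–1145

Reich S (1980) Strong convergence theorems for resolvents of accretive operators in Banach spaces. J Math Anal Appl 75:287–292

Sine R (1982) Remarks on the example of Alspach. In: Nonlinear analysis and applications. Dekker, New York, pp 237–241

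Takahashi W, Takeuchi Y, Kubota R (2008) Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J Math Anal Appl 341:276–286

Zhang J, Jiang N (2016) Hybrid algorithm for common solution of monotone inclusion problem and fixed point problem and applications to variational inequalities. SpringerPlus 5:803
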